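# The Cost of Hidden Identities in Concurrent Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a concurrent game with process symmetry, $k$ players are assigned to $k$ ports by a permutation that none of them knows. Almagor and Guendelman model this by a game with $k!$ topologies. They decide whether it has a greedy or a conservative Nash equilibrium in EXPTIME and 2-EXPTIME, respectively, in the size of the expanded game. They ask whether a symbolic method can avoid the expansion.

We determine how much can be saved, for pure strategies, parity objectives and explicitly listed states. When transitions are given by a circuit, the conservative problem is 2-NEXPTIME-complete and the greedy problem is $\mathrm{NEXPTIME}^{\mathrm{NP}}$-complete. When they are given by a table, the conservative problem is NEXPTIME-complete, so the expansion costs nothing. The greedy problem, however, is hard for $\mathrm{NTIME}(n^{O(\log\log n)})$. Unconditionally, it requires nondeterministic time $N^{\Omega(\log\log N)}$ on inputs of size $N$, so a fixed power of $k!$ is unavoidable. All lower bounds hold with two actions and with reachability and safety objectives.

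## 1 Introduction

A system of interacting processes can be analysed as a concurrent game on a graph. The processes choose actions simultaneously, the actions determine the next state, and each process has an objective over the resulting play. One then asks whether the game has a Nash equilibrium (NE). For parity objectives and transition tables, this question lies in $\mathrm{P}^{\mathrm{NP}}_{\|}$ [6].

This analysis assumes that each process knows which part of the system it controls. A process that is plugged into an unknown port of a router does not. Almagor and Guendelman [1] introduced *multi-topology games* (MTGs) for such settings. An MTG has several transition functions, called topologies, and the players are not told which one is in force. In a *greedy* NE (GNE), no player can deviate and win in a topology that she currently loses. In a *conservative* NE (CNE), no player can do so while keeping all the topologies that she currently wins. Existence of a GNE is in EXPTIME, and existence of a CNE is in 2-EXPTIME [1].

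The motivating application in [1] is *process symmetry*, where the topologies are the $k!$ assignments of players to ports. The bounds above then refer to a game that is $k!$ times larger than the system. Whether this factor can be avoided is left open in [1, Section 6].

There is reason to hope that it can. The topologies are all renamings of one game, and players can undo a renaming by exchanging their actions. This is also the obstacle to a lower bound. If a reduction stores data in the permutation, the players may exchange actions and so present different data in different rounds. The next example shows how we prevent this.

**Example 1.** A controller has an address port, many slot ports and a few spare ports. Two processes know that one of them holds the address port and the other holds a slot, but not who holds which. If both send a message, the controller learns the slot, and thus reads a value that the processes do not know.

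Suppose the controller reports a fault if the address port is silent or a spare port sends. To rule out a fault, both processes must send, since either could hold the address port. No process whose port is unknown may send, since it could hold a spare port. The pair therefore acts as a memory cell whose content cannot be forged. ∎

From such cells we build a general simulation, which gives the lower bounds below. The input is the game *before* expansion. The number of players is unbounded, and states and actions are listed.

| | Transition table | Transition circuit |
|---|---|---|
| CNE | NEXPTIME-complete | 2-NEXPTIME-complete |
| GNE | $\mathrm{NTIME}(n^{O(\log\log n)})$-hard | $\mathrm{NEXPTIME}^{\mathrm{NP}}$-complete |

A table of size $N$ has at least $2^k$ entries, so $k!\le N^{\log\log N}$. Our bound for GNE shows that this quasi-polynomial factor is inherent, up to a constant in the exponent, in the very representation used in [1].

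The bound of [1] survives without expansion for CNE with tables. It fails in the other three cases under complexity assumptions:

- for CNE with circuits, unless 2-EXPTIME = 2-NEXPTIME;
- for GNE with circuits, unless EXPTIME = NEXPTIME;
- for GNE with tables, unless $\mathrm{NTIME}(2^{O(n)})\subseteq\mathrm{DTIME}(2^{2^{o(n)}})$.

**Related Work.** The closest work is [1], whose only lower bound is the one inherited from ordinary NE. We take from it the model and the idea of guessing each player's winning topologies. We know of no earlier lower bound for its process-symmetric games. In the symmetric games of [7], symmetry constrains the game and the strategies, and is not an unknown assignment.

A fixed hidden parameter also appears in multi-environment MDPs [4, 14, 17] and in parameterized concurrent games [3]. The shrinking of knowledge along a play, and the encoding of formulas by hidden environments, are familiar from that literature. Knowledge sets go back to Reif [15]. Checking a computation by comparing two answers given in mutual ignorance goes back to Peterson and Reif [13]; see [2] for a version with tilings. Competing teams in partially observable stochastic games give another $\mathrm{NEXPTIME}^{\mathrm{NP}}$-complete problem [9]. The strategy in Lemma 6 is an instance of Gold's identification by enumeration [8].

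**Paper organization.** Section 2 fixes definitions. Section 3 proves the simulation. Sections 4 and 5 treat CNE and GNE, and Section 6 discusses what remains.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and logarithms are in base 2. A *concurrent parity game* $\mathcal G$ has players $[k]$, states $S$, an initial state, actions $\mathsf{Act}$, a transition function $\delta:S\times\mathsf{Act}^k\to S$, and parity objectives $\alpha_1,\dots,\alpha_k\subseteq S^\omega$. We assume $k,|\mathsf{Act}|\ge2$. A *strategy* is a function $S^+\to\mathsf{Act}$. Thus strategies are pure, and they see states but not actions.

An MTG has a transition function and a tuple of objectives for each topology. A profile $\sigma$ has one outcome per topology, and $\mathrm{WinTop}^p(\sigma)$ is the set of topologies whose outcome Player $p$ wins. Let $\sigma'$ result from a deviation of $p$. The deviation is

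- *greedily beneficial* if $\mathrm{WinTop}^p(\sigma')\not\subseteq\mathrm{WinTop}^p(\sigma)$;
- *conservatively beneficial* if $\mathrm{WinTop}^p(\sigma')\supsetneq\mathrm{WinTop}^p(\sigma)$.

A GNE, respectively a CNE, is a profile with no such deviation. Every GNE is a CNE.

The *symmetrization* $\mathrm{Sym}(\mathcal G)$ is the MTG of [1, Section 3.1]. Call the players of $\mathcal G$ *ports*. The topologies are the permutations $\pi$ of $[k]$. Under $\pi$, Player $p$ supplies the action of port $\pi(p)$ and has objective $\alpha_{\pi(p)}$. We write $\delta_\pi$ for the resulting transition function.

The problems SYM-CNE and SYM-GNE take $\mathcal G$ as input and ask whether $\mathrm{Sym}(\mathcal G)$ has a CNE or a GNE. States, actions and parity ranks are listed, and $\delta$ is a full table or a Boolean circuit. The input size is $N$. Hardness refers to polynomial-time many-one reductions.

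**Tilings.** A domino system consists of a finite set $D$ of tiles and relations $H,V\subseteq D^2$. We may assume $|D|\ge2$. A *tiling* of $\mathbb Z_W^2$ with initial condition $u\in D^n$ is a map $f:\mathbb Z_W^2\to D$ that respects $H$ horizontally and $V$ vertically, with $f(i,0)=u_i$ for $0\le i<n$. The following is [5, Theorem 6.1.2], combined with the usual one-tape simulation.

**Theorem 2.** *Let $L\in\mathrm{NTIME}(T(n))$, where $T(n)\ge 2n$. There are a domino system, a constant $\kappa$, and a linear-time map from inputs of length $n$ to words $u\in D^n$, with the following property. For every $W\ge T(n)^\kappa$, the input is in $L$ if and only if $\mathbb Z_W^2$ has a tiling with initial condition $u$.*

A *conflict* is a quadruple $(x,t,x',t')$ of positions $x,x'$ and tiles $t,t'$ such that one of the following holds:

- $x'=x$ and $t\ne t'$;
- $x'=x+(1,0)$ and $(t,t')\notin H$;
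- $x'=x+(0,1)$ and $(t,t')\notin V$.

Two maps $f,g$ *avoid* the quadruple unless $f(x)=t$ and $g(x')=t'$. They avoid all conflicts exactly when $f=g$ and this map respects $H$ and $V$.

## 3 Hidden Identities Simulate Hidden Words

### 3.1 Word Games

Our lower bounds pass through two-player MTGs whose topologies are words.

A *word game* $\mathcal H$ has topologies $\Sigma^r$, whose positions we call *cells*. Its state set $Q$ contains a non-sink initial state $s_0$ and four sinks, $\mathtt{win}$, $\mathtt{lose}$, $\mathtt{taboo}$ and $\mathtt{foul}$. Adam plays a bit $a$, and Eve plays a string $b\in\{0,1\}^m$. Each state $s$ *reads* a set $I_s\subseteq[r]$ of cells, and its successor in topology $w$ is $\Delta(s,a,b,w|_{I_s})$. Adam's objective is to avoid $\mathtt{lose}$. Eve wins every play, so she never has a beneficial deviation.

Let $\tau$ and $\eta$ be strategies of Adam and Eve. The profile $(\tau,\eta)$ is *clean* if none of its outcomes visits $\mathtt{taboo}$, and no strategy of Adam reaches $\mathtt{foul}$ against $\eta$ in any topology.

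**Definition 3.** A *layout* for $\mathcal H$ consists of a set $Z$ of *slots*, subsets $Z_1,\dots,Z_r\subseteq Z$, and maps $\lambda_i:Z_i\to\Sigma$. A *placement* is an injection $\rho:[r]\to Z$ with $\rho(i)\in Z_i$ for all $i$. It *spells* the word $\lambda_1(\rho(1))\cdots\lambda_r(\rho(r))$. We require that:

1. any two sets $Z_i$ are equal or disjoint, and they are disjoint if some state reads both cells;
2. every word in $\Sigma^r$ is spelled by some placement.

**Lemma 4.** *(a) If $\Sigma=\{0,1\}$, there is a layout with $2r$ slots.*

*(b) Suppose each state reads at most one even and one odd cell. If $q\ge\max(|\Sigma|,2\sqrt r)$ is prime, there is a layout with $2q^2$ slots.*

*Proof.* For (a), take $Z_i=\{i\}\times\{0,1\}$ and $\lambda_i(i,a)=a$.

For (b), use two copies of the plane $\mathbb F_q^2$, one for the even cells and one for the odd cells. Since $r\le q^2/4\le q\lfloor q/2\rfloor$, we can give each cell a slope $\mu_i\in\mathbb F_q$ so that each slope is used at most $q/2$ times. Fix a surjection $\chi:\mathbb F_q\to\Sigma$, and put $\lambda_i(y,z)=\chi(z-\mu_i y)$.

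Given $w$, choose for each $i$ a line of slope $\mu_i$ on which $\lambda_i$ equals $w_i$. Any $j$ cells of the same parity use $\ell$ distinct slopes, where $2j/q\le\ell\le q$. Lines of distinct slopes meet in one point, so the lines of these cells cover at least $\ell q-\binom{\ell}{2}\ge\ell q/2\ge j$ points. By Hall's theorem the lines have distinct representatives, and these form a placement that spells $w$. ∎

In (b), $O(r)$ slots store $\Omega(r\log r)$ bits. This is how we will use a constant fraction of the $\log k!$ bits of a permutation.

**Theorem 5.** *Let $\mathcal H$ be a word game with a layout. There is a concurrent game $\mathcal G$ with $k=m+r+|Z|+7$ ports, two actions and $|Q|+O(k^2)$ states, such that $\mathrm{Sym}(\mathcal G)$ has a CNE (resp. GNE) if and only if $\mathcal H$ has a clean CNE (resp. GNE).*

*Four ports have reachability or safety objectives, and the others win every play. A transition of $\mathcal G$ is computable in polynomial time from the layout and one evaluation of $\Delta$.*

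We prove this in the rest of the section.

### 3.2 Overview of the Reduction

The game starts with a *setup phase*, which filters the permutations. In those that survive, the players know who holds the control ports, and some other players form pairs as in Example 1. The *main phase* simulates $\mathcal H$ on the word stored in these pairs.

A malformed move leads to a *trap*, which no equilibrium can enter. This makes the players behave correctly along the outcomes of an equilibrium. It does not stop them from forging a reading in order to punish a deviation. We therefore add an *auditor*, who can imitate every deviation of Adam and who wins exactly when $\mathtt{foul}$ is reached.

### 3.3 Reduction to a Symmetrized Game

**Game construction.** The actions are 0 and 1, and a port or player *sends* by playing 1. There are $c=m+4$ *control* ports $1,\dots,c$, address ports $\mathrm{ad}_1,\dots,\mathrm{ad}_r$, the slots $Z$, and three *spare* ports.

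*Setup phase.* There are $c+r$ rounds, each with its own state. Put $d_j=1$ for $j\le c$ and $d_j=2$ for $j>c$, and let $n_j=d_1+\dots+d_j$. A set $R$ of ports *fits* round $j\le c$ if $R=[j]$. It fits round $c+i$ if, for some placement $\rho$,
$$R=[c]\cup\{\mathrm{ad}_1,\dots,\mathrm{ad}_i\}\cup\{\rho(1),\dots,\rho(i)\}.$$
This can be checked by counting the members of $R$ in each of the sets $Z_1,\dots,Z_r$. Let $R$ be the set of ports that send in round $j$.

- If $|R|\ne n_j$, or $R$ contains more than $d_j$ spare ports, the game moves to a state $\mathtt{abort}$.
- Otherwise, if $R$ does not fit, it moves to a sink $\mathtt{out}$.
- Otherwise it moves to the next round, or to $s_0$ after the last round.

*Main phase.* Let $s$ be a non-sink state of $\mathcal H$, and write $b_i$ for the action of port $i$. A *reading* for $s$ is a set of ports $\{\mathrm{ad}_i,z_i: i\in I_s\}$ with $z_i\in Z_i$. It determines the slots $z_i$, because these sets $Z_i$ are disjoint. If the non-control ports that send form a reading, the next state is
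$$\Delta\big(s,\ b_1\oplus b_2,\ (b_5,\dots,b_c),\ (\lambda_i(z_i))_{i\in I_s}\big).$$
Otherwise it is $\mathtt{foul}$. The states $\mathtt{win}$ and $\mathtt{lose}$ remain sinks.

*Traps.* Each of $\mathtt{abort}$, $\mathtt{taboo}$ and $\mathtt{foul}$ is the entry to its own copy of the following gadget. Ports 3 and 4 play $4k+1$ rounds of matching pennies. Port 3 wins a round if $b_3=b_4$, and port 4 wins it otherwise. The state records the round number, the score and the last pair $(b_3,b_4)$. The gadget ends in a sink that records who won the majority of the rounds.

**Objectives.** Port 1 must avoid $\mathtt{lose}$ and $\mathtt{abort}$. Port 2, the auditor, must reach $\mathtt{foul}$. Each of ports 3 and 4 must avoid losing a trap. A play either stays forever among the non-sink states of $\mathcal H$, or ends in a sink that determines all these events. Hence these are parity objectives.

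**Correspondence between $\mathcal H$ and $\mathrm{Sym}(\mathcal G)$.** We treat the traps, the setup and the readings in turn.

**Lemma 6.** *No outcome of a CNE of $\mathrm{Sym}(\mathcal G)$ enters a trap.*

*Proof.* Suppose an outcome of $\sigma$ enters a trap with history $h$. Let $p$ be the player who loses the trap in that outcome. We change her strategy only from $h$ onwards.

She lists the $2(k-1)$ hypotheses "I hold port $i\in\{3,4\}$ and $p'$ holds the other one", with those for $i=4$ first. Under her current hypothesis she computes the action of $p'$ from $\sigma$. She copies it if $i=3$ and negates it if $i=4$. The hypothesis thus predicts the next pair $(b_3,b_4)$. If the prediction fails, she moves to the next hypothesis. If the list runs out, she plays arbitrarily.

Consider any topology that produces $h$ and puts $p$ on port 3 or 4. The true hypothesis is never dropped, so fewer than $2k$ predictions fail. She wins every round with a correct prediction:

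- If $i=4$, then $b_3$ differs from her action. So she holds port 4, and $b_3\ne b_4$.
- If $i=3$, then all hypotheses for port 4 were dropped. So she holds port 3, and $b_3=b_4$.

Thus she wins the trap. In every other topology, either $h$ does not occur or her result is already decided at $h$. The deviation is therefore conservatively beneficial. ∎

A *cast* consists of distinct players $p_1,\dots,p_c$ and disjoint pairs $C_1,\dots,C_r$ of further players. Put $U_j=\{p_1,\dots,p_j\}$ for $j\le c$, and $U_{c+i}=U_c\cup C_1\cup\dots\cup C_i$. A profile *follows* the cast if the players who send in round $j$ are exactly $U_j$.

The *survivors* of the cast are the permutations $\pi$ such that $\pi(p_j)=j$ for all $j$ and, for some placement $\rho$, $\pi(C_i)=\{\mathrm{ad}_i,\rho(i)\}$ for all $i$. Let $P$ be the set of survivors, and let $w(\pi)$ be the word that $\rho$ spells. By Definition 3, the map $\pi\mapsto w(\pi)$ is onto $\Sigma^r$.

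**Lemma 7.** *If no outcome of $\sigma$ enters a trap, then $\sigma$ follows a cast. If $\sigma$ follows a cast, then the survivors complete the setup and all other topologies end in $\mathtt{out}$.*

*Proof.* Only one history leads to round $j$. Let $U_j$ be the set of players who send there, and put $U_0=\emptyset$. We show by induction that $|U_j|=n_j$, that $U_{j-1}\subseteq U_j$, and that some topology passes round $j$.

Some topology $\pi$ reaches round $j$, so $|U_j|=n_j$. Whether a topology reaches round $j$ depends only on its restriction to $U_{j-1}$, and $\pi(U_{j-1})$ contains no spare port. Suppose $U_j\setminus U_{j-1}$ had more than $d_j$ members. We could then modify $\pi$ outside $U_{j-1}$ to put $d_j+1\le3$ of them on spare ports, and that topology would reach $\mathtt{abort}$. So $|U_j\setminus U_{j-1}|\le d_j$, and the sizes force $U_{j-1}\subseteq U_j$. Seating the successive differences on the control ports, and then according to any placement, gives a topology that passes round $j$.

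For the second statement, consider a topology that reaches round $j$. The number of senders is correct, and only the $d_j$ new senders can hold spare ports. So it does not abort. Nested fitting sets for rounds $c+i-1$ and $c+i$ differ by $\mathrm{ad}_i$ and one slot of $Z_i$. Hence the topologies that pass all rounds are exactly the survivors. ∎

**Lemma 8.** *Fix a cast, a word $w$ and a state $s$. Let $B$ be a set of players disjoint from $U_c$. Then $\pi(B)$ is a reading for $s$ for every $\pi\in P$ with $w(\pi)=w$ if and only if $B=\bigcup_{i\in I_s}C_i$. In that case the letters read are $w|_{I_s}$.*

*Proof.* The set of these $\pi$ is nonempty. It is closed under swapping the two members of a pair, and under permuting the players outside the cast. A player outside the cast can thus be put on a spare port, so she is not in $B$. Either member of $C_i$ can be put on $\mathrm{ad}_i$, so she is in $B$ exactly when $i\in I_s$. The converse and the last claim are immediate. ∎

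*Proof of Theorem 5.* Let $\sigma$ be a CNE or a GNE of $\mathrm{Sym}(\mathcal G)$. In either case it is a CNE, so it follows a cast by Lemmas 6 and 7. Let $h_*$ be the sequence of setup states. For a history $g$ of $\mathcal H$, put
$$\tau(g)=\sigma_{p_1}(h_*g)\oplus\sigma_{p_2}(h_*g),\qquad \eta(g)=(\sigma_{p_5}(h_*g),\dots,\sigma_{p_c}(h_*g)).$$
Let $\tau'$ be any strategy of Adam. For $j\in\{1,2\}$, let $\tau'_j$ be the deviation of $p_j$ that starts after the setup and makes $b_1\oplus b_2$ follow $\tau'$. It does not affect the topologies outside $P$.

Under $\sigma$, the auditor $p_2$ loses in every survivor. So $\tau'_2$ reaches $\mathtt{foul}$ in no survivor, since it would otherwise be conservatively beneficial.

Fix $w$. We claim that under $\tau'_2$, all survivors with word $w$ follow the outcome of $(\tau',\eta)$ in $w$, until that outcome reaches a sink. Suppose inductively that they share a history $h_*g$ along this outcome. The set $B$ of non-control senders depends only on this history. None of these survivors moves to $\mathtt{foul}$, so $B$ gives a reading in all of them. By Lemma 8 the correct letters are read, and the next state is the one in $\mathcal H$. The claim holds for $\tau'_1$ too, since the actions of $p_1$ and $p_2$ matter only through their sum.

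It follows that no $\tau'$ reaches $\mathtt{foul}$ against $\eta$. Taking $\tau'=\tau$ and using Lemma 6, no outcome of $(\tau,\eta)$ visits $\mathtt{taboo}$. So $(\tau,\eta)$ is clean. Moreover, $\tau'_1$ wins in a survivor $\pi$ exactly when $\tau'$ wins in $w(\pi)$. Every word comes from a survivor, so if $\tau'$ is beneficial in either sense, then so is $\tau'_1$. Hence $(\tau,\eta)$ is an equilibrium of the same kind as $\sigma$.

Conversely, let $(\tau,\eta)$ be a clean CNE or GNE, and let $\sigma$ follow an arbitrary cast. In the main phase, $p_1$ plays $\tau$, the players $p_5,\dots,p_c$ play $\eta$, and the members of $C_i$ send when the current state reads cell $i$. All other actions are 0. No outcome enters a trap, so a player can lose only on port 1 or 2.

Suppose a deviation of $p$ wins in a previously losing topology $\pi$. Then $\pi(p)\in\{1,2\}$. If she changed her action in a setup round reached by $\pi$, the number of senders would be wrong. The play would reach $\mathtt{abort}$, and she would lose. So she makes no such change. Since her result differs, $\pi$ is a survivor, and hence $p\in\{p_1,p_2\}$ and she follows $\sigma$ throughout the setup.

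The deviation thus leaves the topologies outside $P$ unchanged. In the survivors it simulates some strategy $\tau'$ against $\eta$. Cleanliness excludes $\mathtt{foul}$, so $p=p_1$. Her deviation is then beneficial, in either sense, only if $\tau'$ is. Thus $\sigma$ is an equilibrium of the required kind. ∎

## 4 Existence of Conservative NE

**Theorem 9.** *SYM-CNE is 2-NEXPTIME-complete for circuits and NEXPTIME-complete for tables.*

### 4.1 Lower Bound

We apply Theorem 2 with $W=2^M$. For 2-NEXPTIME we take $M=2^{\mathrm{poly}(n)}$, and for NEXPTIME we take $M=\mathrm{poly}(n)$.

Eve's strategy will describe a tiling. Adam tries to expose a flaw in it, and must first commit to that flaw through actions that Eve cannot see. The topologies that remain possible record his commitment.

A *flaw* is a quadruple $(x^0,t^0,x^1,t^1)$ that is a conflict, or has $x^0=(i,0)$ with $i<n$ and $t^0\ne u_i$. Two maps avoid all flaws exactly when they are equal and form a tiling with initial condition $u$.

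Flaws are recognizable in time polynomial in $M$ and $n$. The Cook–Levin construction therefore gives a CNF formula $\Phi$ whose satisfying assignments encode exactly the flaws. For $j\in\{0,1\}$, the variables of *side $j$* are the bits of $x^j$ and one indicator $y^j_t$ for each tile $t$, true exactly when $t=t^j$. All other variables are auxiliary. Variables and clauses have names of $O(\log(Mn))$ bits. By the regularity of the tableau, membership of a literal in a clause is decidable in time $\mathrm{poly}(n)$ (cf. [12]). We write $(v,a)$ for the literal that is true when $v=a$.

**Game construction.** The topologies are binary words, and every state reads all cells. The words encode a special topology $\star$, a *reminder* for each variable, each clause, and each literal over the variables of the two sides. Unused words move from $s_0$ to $\mathtt{win}$. An action of Eve that has no meaning in the current state also leads to $\mathtt{win}$.

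At $s_0$, Adam *settles* or *challenges*. If he settles, $\star$ moves to $\mathtt{lose}$ and all other topologies move to $\mathtt{win}$. If he challenges, $\star$ moves to $\mathtt{taboo}$, and the reminders, clauses and literals move to $\mathtt{commit}$.

At $\mathtt{commit}$, Eve has two kinds of action.

- She *offers* a variable $v$, while Adam plays $a$. The reminder of $v$, the literal $(v,a)$, and the clauses containing $(v,a)$ move to $\mathtt{win}$. All other topologies stay.
- She *closes*. Reminders move to $\mathtt{foul}$, clauses move to $\mathtt{lose}$, and literals of side $j$ move to $\mathtt{ask}_j$.

At $\mathtt{ask}_j$, she again has two kinds of action.

- She *asks* for a bit $v$ of $x^j$, while Adam plays $a$. The literal $(v,a)$ moves to $\mathtt{lose}$. All other topologies move to a state that displays $a$, and then return to $\mathtt{ask}_j$.
- She *names* a tile $t$. The literal $(y^j_t,1)$ moves to $\mathtt{lose}$, and all other topologies move to $\mathtt{win}$.

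**Lemma 10.** *This word game has a clean CNE if and only if there is a tiling with initial condition $u$.*

*Proof.* In a clean profile Adam settles, and so wins in every topology but $\star$. Such a profile is a CNE exactly when no challenge wins in all topologies.

Let $f$ be a tiling. Let Adam settle, and let Eve offer every variable once and then close. At $\mathtt{ask}_j$ she asks for all bits of $x^j$, and names the tile of $f$ at the position displayed. No reminder is left when she closes, so the profile is clean.

Consider a challenge. Adam's responses to the offers define an assignment $\theta$. If $\theta$ falsifies a clause, he loses in that clause. Otherwise $\theta$ encodes a flaw, so $f(x^j)\ne t^j$ for some $j$. All literals of side $j$ that are false under $\theta$ reach $\mathtt{ask}_j$ with the same history. If Adam ever answers a question $v$ with $1-\theta(v)$, then at the first such answer he loses in the literal $(v,1-\theta(v))$. If he never does, Eve names $t=f(x^j)\neq t^j$, and he loses in the false literal $(y^j_t,1)$. So no challenge wins everywhere.

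Conversely, take a clean CNE. The history at $\mathtt{commit}$ shows only the number of rounds played, so Eve's actions there form a fixed sequence. She must make offers and eventually close, since otherwise every challenge wins everywhere. Before closing she must offer every variable, since otherwise a reminder reaches $\mathtt{foul}$. In particular, the history with which $\mathtt{ask}_j$ is entered does not depend on Adam's responses.

Let $f_j(x)$ be the tile that Eve names when her questions at $\mathtt{ask}_j$ are answered according to $x$. If she never names one, choose $f_j(x)$ arbitrarily. Suppose some flaw has $f_0(x^0)=t^0$ and $f_1(x^1)=t^1$, and let $\theta$ be a satisfying assignment that encodes it. Let Adam challenge, and respond to every offer or question $v$ with $\theta(v)$. He can do this because Eve's action is a function of the history.

All reminders, clauses and true literals then move to $\mathtt{win}$ before Eve closes. A question or a named tile sends only a true literal to $\mathtt{lose}$, so no false literal is sent there. Adam also wins in $\star$ and in the unused words. He thus wins everywhere, a contradiction. So $f_0,f_1$ avoid all flaws, and $f_0$ is a tiling. ∎

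The word game has constantly many states, and $r,m=O(\log(Mn))$. Lemma 4(a) and Theorem 5 give a game with $k=O(\log(Mn))$ ports. For exponential $M$, its transition circuit can be built in polynomial time. For polynomial $M$ we have $2^k=\mathrm{poly}(n)$, so its table can. This proves both lower bounds.

### 4.2 Upper Bound

As in [1], we first guess the set $T_p$ of winning topologies of each player. We then certify that a suitable profile exists.

**Obligations.** An *obligation* is a triple $o=(p,K,\mu)$, where $K$ is a nonempty set of topologies and $\mu\in\{\mathrm{win},\mathrm{block}\}$. If $\mu=\mathrm{win}$, then $K$ is a singleton. A profile *meets* $o$ from a state $s$ if, when play starts in $s$,

- for $\mu=\mathrm{win}$, Player $p$ wins in the topology of $K$;
- for $\mu=\mathrm{block}$, no strategy of $p$ wins in all topologies of $K$.

A profile is a CNE with winning sets $(T_p)$ exactly when it meets, from the initial state, all the obligations
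$$(p,\{\pi\},\mathrm{win})\ \text{ for }\pi\in T_p,\qquad (p,T_p\cup\{\pi\},\mathrm{block})\ \text{ for }\pi\notin T_p.\tag{1}$$
For a family $F$ of obligations, let $\mathrm{Sat}(F)$ be the set of states from which some profile meets all of $F$. Enlarging $F$ can only shrink $\mathrm{Sat}(F)$.

For $\mu=\mathrm{win}$, let $\varphi_o$ be the objective of $p$ in the topology of $K$. For $\mu=\mathrm{block}$, let it be the set of plays that violate her objective in some topology of $K$. In both cases, membership in $\varphi_o$ depends only on the states that recur.

A *step* is a triple $e=(s,b,s')$, where $b$ is an action profile. There are $\Lambda=|S|^2|\mathsf{Act}|^k$ steps. An action $a$ is *allowed* for $o$ at $b$ if $\mu=\mathrm{block}$ or $a=b_p$. For allowed $a$, the *residual* $o^{e,a}$ is obtained by replacing $K$ with
$$\{\pi\in K:\delta_\pi(s,b[p\mapsto a])=s'\}.$$
It is undefined if this set is empty. We use the following fact.

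> (∗) If $\sigma$ meets $o$ from $s$ and plays $b$ there, then for every allowed $a$ there is a state $s'$ such that $o^{(s,b,s'),a}$ is defined and the continuation of $\sigma$ meets it from $s'$.

For win obligations this is clear. If it failed for a block obligation, $p$ could play $a$ and then use a winning continuation for each possible $s'$.

Say that $o$ is *stable* under $e$ if $o^{e,a}=o$ for some allowed $a$. A family is *$E$-stable* if all its members are stable under all steps in $E$. Residuals inherit stability, and $o^{e,a}$ is stable under $e$.

Let $\mathcal O$ be the closure of (1) under residuals. Each member arises from one of $k\cdot k!$ obligations by intersecting with some of $\Lambda|\mathsf{Act}|$ fixed sets. Since $\Lambda\ge2^k$, we have $|\mathcal O|\le2^{\mathrm{poly}(\Lambda)}$. All families below are subsets of $\mathcal O$.

**Local games.** A *plan* for $F$ at $s$ consists of an action profile $b$, a family $F_{s'}$ for each state $s'$, and a set $Y\subseteq\{s':F_{s'}\subseteq F\}$. For every $o\in F$ and every allowed $a$, we require that $o^{(s,b,s'),a}\in F_{s'}$ for some $s'$. The states outside $Y$ are the *exits* of the plan. The plan is *safe* if $s'\in\mathrm{Sat}(F_{s'})$ for every exit $s'$.

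A set of plans for $F$ defines a two-player *local game*. At $s$, Prover picks a plan at $s$, and Refuter picks the next state from its set $Y$. A player who cannot move loses. Prover wins an infinite play if it lies in $\varphi_o$ for every $o\in F$.

**Lemma 11.** *If Prover wins from $s$ using safe plans, then $s\in\mathrm{Sat}(F)$.*

*Proof.* Define a profile that plays the action profiles of Prover's winning strategy. At the first exit $s'$, it switches to a profile that meets $F_{s'}$ from $s'$.

Fix $o\in F$ and a strategy of its player $p$, namely her prescribed strategy if $o$ is a win obligation. Starting with $o$, repeatedly take the action of $p$ and pass to the state and residual supplied by the current plan. Every topology of the current residual produces the history built so far.

If we reach an exit, the new profile meets the current residual. Otherwise the residuals stay in $F$, and they are eventually equal to some $o'$. All topologies of $o'$ then produce the resulting play, which lies in $\varphi_{o'}$. In both cases $p$ wins if $o$ is a win obligation, and loses in some topology of $o$ if it is a block obligation. ∎

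**Lemma 12.** *Let $F$ be $E$-stable. From every state of $\mathrm{Sat}(F)$, Prover wins using safe plans with the following property. At every exit $s'$, with step $e=(s,b,s')$, the family $F_{s'}$ is $(E\cup\{e\})$-stable, and either $e\notin E$ or $F_{s'}\supsetneq F$.*

*Proof.* Let $\sigma$ meet $F$ from the given state. Prover maintains that the current continuation of $\sigma$ meets $F$. She takes $b$ from $\sigma$. She lets $F_{s'}$ consist of all residuals $o^{e,a}$, with $o\in F$, that the continuation of $\sigma$ meets from $s'$. She puts $s'$ in $Y$ exactly when $e\in E$ and $F_{s'}=F$. By (∗) this is a plan. It is safe, it preserves the invariant, and $F_{s'}$ is $(E\cup\{e\})$-stable.

Suppose $e\in E$ and $o\in F$. For an action $a$ with $o^{e,a}=o$, the state $s'$ is the only successor with a defined residual. So (∗) gives $o\in F_{s'}$. Thus $F\subseteq F_{s'}$, which proves the claim about exits.

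An infinite play uses only steps in $E$. So, for each $o\in F$, the player of $o$ can produce this play in all topologies of $o$, using allowed actions. Since $\sigma$ meets $o$, the play lies in $\varphi_o$. ∎

**Certificates.** The local game depends on a plan only through the pair $(s,Y)$. So $|S|2^{|S|}$ plans always suffice. A *certificate* for $A\subseteq\mathrm{Sat}(F)$ is empty if $A=\emptyset$. Otherwise it consists of:

- a family $F^*\supseteq F$;
- at most $|S|2^{|S|}$ plans for $F^*$, with which Prover wins from every state of $A$;
- for each exit $s'$ of each plan, a certificate for $A'\subseteq\mathrm{Sat}(F^*_{s'})$, for some $A'$ containing $s'$.

Finite certificates are sound by Lemma 11 and induction.

To build one for $A=\mathrm{Sat}(F)$, where $F$ is $E$-stable, choose $F^*\supseteq F$ *maximal* among the $E$-stable families with $\mathrm{Sat}(F^*)=A$. Take plans from Lemma 12. At each exit, recurse with $E\cup\{e\}$ and $A'=\mathrm{Sat}(F^*_{s'})$. Either $E$ grows, or $F^*_{s'}\supsetneq F^*$ is $E$-stable, in which case maximality gives $A'\subsetneq A$.

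Starting from $E=\emptyset$, the depth is therefore at most $(\Lambda+1)|S|$. The branching is at most $|S|^22^{|S|}$, so the certificate has size $2^{\mathrm{poly}(\Lambda)}$.

The local games are Muller games with $O(|S|)$ colours. Such a game with $\nu$ vertices can be solved in time $(\nu\,|S|!)^{O(|S|)}$ using latest appearance records [10]. Hence the sets $T_p$ and a certificate for (1) can be guessed and checked in time $2^{\mathrm{poly}(\Lambda)}\mathrm{poly}(N)$. For tables $\Lambda\le N^2$, and for circuits $\Lambda\le2^{\mathrm{poly}(N)}$. This completes the proof of Theorem 9. ∎

## 5 Existence of Greedy NE

**Theorem 13.** *With tables, SYM-GNE is hard for $\mathrm{NTIME}(n^{O(\log\log n)})$.*

**Theorem 14.** *With circuits, SYM-GNE is $\mathrm{NEXPTIME}^{\mathrm{NP}}$-complete.*

### 5.1 Lower Bound for Tables

To write a table in polynomial time, we can afford only $O(\log n)$ ports. We use their permutation to store a conflict in a torus of side $n^{\Theta(\log\log n)}$.

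*Proof of Theorem 13.* Let $L\in\mathrm{NTIME}(n^{O(\log\log n)})$. Theorem 2 applies to every $W\ge n^{\kappa\log\log n}$, for a suitable constant $\kappa$. We may assume that $n$ is large. Put
$$\beta=\lceil(\log n)^{1/9}\rceil,\qquad r=\lceil9\kappa\log n\rceil,\qquad W=\beta^r\ge n^{\kappa\log\log n}.$$

Cell $i$ holds a tuple $(x_i,x'_i,\gamma_i,t_i,t'_i)$. Here $x_i,x'_i\in\{0,\dots,\beta-1\}^2$ are pairs of digits, $\gamma_i\in\{0,1\}^2$ is a pair of carries, and $t_i,t_i'$ are tiles. A word is *legal* if:

- all cells hold the same pair of tiles $(t,t')$;
- $\gamma_1\in\{(0,0),(1,0),(0,1)\}$, and $(t,t')$ violates equality, $H$ or $V$, respectively;
- $x_i+\gamma_i=x'_i+\beta\gamma_{i+1}$ for $i<r$, and $x_r+\gamma_r\equiv x'_r\pmod\beta$.

Reading the digits with the least significant first, a legal word describes a conflict $(x,t,x',t')$. Every conflict is described by a legal word, and some words are illegal. Each condition involves at most two consecutive cells.

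At $s_0$, Adam chooses *left* or *right*. His later actions have no effect. The game remembers his choice and proceeds in three stages.

1. A chain of $r-1$ states checks consecutive cells. A failed check leads to $\mathtt{win}$ on the left and to $\mathtt{taboo}$ on the right. All legal words produce the same history in this stage.
2. The game displays the digits of $x$ on the left, or of $x'$ on the right, one cell at a time. For each coordinate, the state also stores the minimum of $n$ and the value of the digits displayed so far.
3. Eve names a tile $\hat t$, and the game reads $t,t'$ from cell 1. On the right, it moves to $\mathtt{win}$ if $\hat t=t'$ and to $\mathtt{lose}$ otherwise. On the left, it moves to $\mathtt{taboo}$ if $x=(i,0)$ with $i<n$ and $\hat t\ne u_i$. In the remaining cases on the left, it moves to $\mathtt{lose}$ if $\hat t=t$ and to $\mathtt{win}$ otherwise.

The history before stage 3 depends only on the side and the displayed position, and every position occurs on both sides. So Eve's strategy amounts to two maps $f,g:\mathbb Z_W^2\to D$, one for the left and one for the right.

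A profile is clean exactly when Adam goes left and $f$ satisfies the initial condition. In a clean profile, going right wins a new topology exactly when some conflict has $f(x)=t$ and $g(x')=t'$. Hence a clean GNE exists if and only if a tiling exists.

The word game has $\mathrm{poly}(n)$ states, and $m=O(1)$. Its alphabet has size $O(\beta^4)=o(\sqrt r)$. By Bertrand's postulate, Lemma 4(b) applies with a prime $q=O(\sqrt r)$. Theorem 5 then gives a game with $k=O(\log n)$ ports, whose table can be written in polynomial time. ∎

**Corollary 15.** *The following hold for SYM-GNE with tables.*

*(a) For some $\varepsilon>0$, no nondeterministic algorithm solves it in time $O(N^{\varepsilon\log\log N})$. In particular, none solves it in time $\mathrm{poly}(N)\cdot(k!)^{\varepsilon/2}$.*

*(b) Unless $\mathrm{NTIME}(2^{O(n)})\subseteq\mathrm{DTIME}(2^{2^{o(n)}})$, no deterministic algorithm solves it in time $2^{N^{o(\log\log N)}}$. In particular, under this assumption it is not in EXPTIME.*

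*Proof.* (a) The nondeterministic time hierarchy theorem [16] gives $\mathrm{NTIME}(t_2)\not\subseteq\mathrm{NTIME}(t_1)$ whenever $t_2$ is time-constructible and $t_1(n+1)=o(t_2(n))$. So some language is in $\mathrm{NTIME}(n^{\lceil\log\log n\rceil})$ but not in $\mathrm{NTIME}(n^{(\log\log n)/2})$. Let its reduction to SYM-GNE run in time $O(n^a)$. An algorithm with $\varepsilon=1/(4a)$ would put it in the smaller class. The second claim follows from $k!\le N^{\log\log N}$.

(b) Pad the inputs of a language in $\mathrm{NTIME}(2^{O(n)})$ to length $n'=2^{\lceil n/\log n\rceil}$. Then $\log n'\cdot\log\log n'=\Theta(n)$, so Theorem 13 applies to the padded language. The assumed algorithm decides it in time $2^{2^{o(n)}}$. ∎

Expanding the permutations and running the algorithm of [1] takes time $2^{N^{O(\log\log N)}}$. Under the assumption in (b), only the constant in the top exponent can be improved.

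### 5.2 Lower Bound for Circuits

We use a result of Lück [11, Theorem 22]. It is $\mathrm{NEXPTIME}^{\mathrm{NP}}$-complete to decide sentences $\exists f\,\forall g\,\exists\bar v\ \psi$ of the following form. The symbols $f,g$ range over Boolean functions, and $\bar v$ is a tuple of propositional variables. The formula $\psi$ is in DNF, and its atoms are these variables and applications of $f,g$ to them.

Let $X$ and $Y$ be the sets of entries in the truth tables of $f$ and $g$. Expanding $\exists\bar v$ gives an equivalent sentence $\exists X\,\forall Y\ \Psi$, where $\Psi$ is a DNF with at most exponentially many terms. Variables and terms have names of polynomial length. Validity of a name, and membership of a literal in a term, are decidable in polynomial time.

**Game construction.** The topologies are binary words that encode the literals over $X\cup Y$, together with at least one dummy word. Every state reads all cells. At $s_0$, Adam chooses left or right. Dummy words move to $\mathtt{win}$ on the left and to $\mathtt{taboo}$ on the right.

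On the left, literals over $Y$ move to $\mathtt{lose}$. For a literal $(v,a)$ over $X$, the game displays the name of $v$ bit by bit. Eve then plays a bit, and the game moves to $\mathtt{win}$ if it equals $a$ and to $\mathtt{lose}$ otherwise.

On the right, the literals enter a state $\mathtt{ask}$, where Eve has two kinds of action.

- She asks for $v\in Y$, while Adam plays $a$. The literal $(v,a)$ moves to $\mathtt{lose}$. All other literals move to a state that displays $a$, and then return to $\mathtt{ask}$.
- She names a term. Its literals move to $\mathtt{win}$, and all others move to $\mathtt{lose}$.

Any other action of Eve at $\mathtt{ask}$ leads to $\mathtt{win}$.

**Lemma 16.** *This word game has a clean GNE if and only if $\exists X\,\forall Y\ \Psi$ is true.*

*Proof.* A profile is clean exactly when Adam goes left. Eve's bits on the left define an assignment $f$ to $X$. Adam then wins exactly in the dummy words and in the literals over $X$ that are true under $f$.

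Suppose $\Psi(f,g)$ holds for all $g$. On the right, let Eve ask for every variable of $Y$ once, and then name a term that is true under $f$ and the displayed answers $g$. If Adam wins in a literal, it belongs to that term and so is true. It is not a literal over $Y$, since the true ones were sent to $\mathtt{lose}$. So he already wins in it on the left, and the profile is a GNE.

Suppose instead that $\Psi(f,g)$ fails for some $g$, and fix any behaviour of Eve on the right. Let Adam go right and answer according to $g$. All literals that are false under $(f,g)$ share one history as long as Eve asks questions. If she never names a term, Adam wins in all of them. If she names a term, it contains a false literal, and he wins in that literal. He loses in every false literal on the left, so the deviation is greedily beneficial. ∎

Lemma 4(a) and Theorem 5 now give the hardness part of Theorem 14.

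### 5.3 Upper Bound for Circuits

A profile is a GNE with winning sets $(T_p)$ exactly when it meets, from the initial state,
$$(p,\{\pi\},\mathrm{win})\ \text{ for }\pi\in T_p,\qquad(p,\{\pi\},\mathrm{block})\ \text{ for }\pi\notin T_p.\tag{2}$$
These obligations are singletons, so a residual is either unchanged or undefined. We show that *failure* to meet them has an exponential-size certificate.

For a family $F$ of such obligations, let $F_e$ consist of the members that are stable under $e$. Put $\mathrm{Bad}(F)=S\setminus\mathrm{Sat}(F)$.

Consider the following game for $F$. At $s$, Prover picks $b$ and Refuter picks $s'$, giving a step $e=(s,b,s')$. If $F_e=F$, play continues from $s'$. Otherwise it stops, and Prover loses exactly when $s'\in\mathrm{Bad}(F_e)$. She wins an infinite play if it lies in $\varphi_o$ for all $o\in F$.

Prover wins from $s$ exactly when $s\in\mathrm{Sat}(F)$. To see this, note that a profile meets a singleton obligation $o$ if and only if $\varphi_o$ contains every play that follows the profile's actions and uses only steps under which $o$ is stable. A profile that meets $F$ is therefore a winning strategy for Prover. Conversely, a winning strategy becomes a profile that meets $F$ if, on stopping, it switches to a profile that meets $F_e$.

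A certificate for $A\subseteq\mathrm{Bad}(F)$ is empty if $A=\emptyset$. Otherwise it consists of a subfamily $F^*\subseteq F$ and, for every step $e$ with $F^*_e\ne F^*$, a set $A_e$ with a certificate for $A_e\subseteq\mathrm{Bad}(F^*_e)$. The verifier solves the game for $F^*$, using $A_e$ in place of $\mathrm{Bad}(F^*_e)$, and checks that Prover wins from no state of $A$. The substitution can only help Prover, so certificates are sound.

For $A=\mathrm{Bad}(F)$, choose $F^*\subseteq F$ *minimal* with $\mathrm{Bad}(F^*)=A$, and take $A_e=\mathrm{Bad}(F^*_e)$. By minimality, $A_e\subsetneq A$. The recursion thus has depth at most $|S|$ and branching at most $\Lambda$. The certificate has size $2^{\mathrm{poly}(N)}$, and its Muller games can be solved in time $2^{\mathrm{poly}(N)}$.

Hence a GNE exists if and only if there are sets $(T_p)$ such that no string of exponential length certifies that the initial state is bad for (2). This is an existential and then a universal quantifier over exponentially long strings, followed by an exponential-time test. It defines a problem in $\mathrm{NEXPTIME}^{\mathrm{NP}}$ [11, Lemma 7], which completes the proof of Theorem 14. ∎

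## 6 Discussion, Extensions and Future Work

**The role of circuits.** Circuits alone do not explain the lower bounds. Suppose $\delta$ is a circuit, but the possible permutations are listed in the input. Then there are only exponentially many choices of $(T_p)$.

For GNE there are polynomially many obligations, and the game of Section 5.3 computes $\mathrm{Bad}(F)$ for all $F$, in order of size, in exponential time. For CNE there are exponentially many obligations. The pairs $(F,s)$ with $s\in\mathrm{Sat}(F)$ can be generated in doubly exponential time, by repeatedly applying Lemma 11 and passing to subfamilies. The certificates of Section 4.2 show that every such pair is found. So the bounds of [1] persist for circuits as long as the permutations are listed.

**The exact complexity for tables.** We have not shown SYM-GNE with tables to be complete for a class. Theorem 13 shows that the factor $k!$ matters, but the problem may be harder than $\mathrm{NTIME}(n^{O(\log\log n)})$.

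**Restricted systems.** Our games need only two actions and four ports with nontrivial objectives. They do rely on a controller that distinguishes between many ports. It remains open which restrictions on the controller allow algorithms that avoid the factor $k!$.

## References

1. S. Almagor and S. Guendelman. Concurrent games with multiple topologies. *CONCUR 2022*, LIPIcs 243, 34:1–34:18. arXiv:2207.02596.
2. D. S. Bernstein, R. Givan, N. Immerman and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research* 27(4), 2002.
3. N. Bertrand, P. Bouyer and A. Majumdar. Concurrent parameterized games. *FSTTCS 2019*.
4. B. Bordais and J.-F. Raskin. Multi-environment MDPs with prior and universal semantics. *ICALP 2026*.
5. E. Börger, E. Grädel and Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
6. P. Bouyer, R. Brenguier, N. Markey and M. Ummels. Pure Nash equilibria in concurrent deterministic games. *Logical Methods in Computer Science* 11(2), 2015.
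7. P. Bouyer, N. Markey and S. Vester. Nash equilibria in symmetric graph games with partial observation. *Information and Computation* 254, 2017.
8. E. M. Gold. Language identification in the limit. *Information and Control* 10(5), 1967.
9. J. Goldsmith and M. Mundhenk. Competition adds complexity. *NIPS 2007*.
10. E. Grädel, W. Thomas and T. Wilke, editors. *Automata, Logics, and Infinite Games*. LNCS 2500, Springer, 2002.
11. M. Lück. Complete problems of propositional logic for the exponential hierarchy. arXiv:1602.03050, 2016.
12. C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control* 71(3), 1986.
13. G. L. Peterson and J. H. Reif. Multiple-person alternation. *FOCS 1979*.
14. J.-F. Raskin and O. Sankur. Multiple-environment Markov decision processes. *FSTTCS 2014*.
15. J. H. Reif. The complexity of two-player games of incomplete information. *Journal of Computer and System Sciences* 29(2), 1984.
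16. J. I. Seiferas, M. J. Fischer and A. R. Meyer. Separating nondeterministic time complexity classes. *Journal of the ACM* 25(1), 1978.
17. M. van der Vegt, N. Jansen and S. Junges. Robust almost-sure reachability in multi-environment MDPs. *TACAS 2023*.
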